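# On the Exact Trade-off between Partial Information and Pseudo-Dimension

Claude

*Autonomous unpublished manuscript*

The minimal information error $I_{n,d,q}$ measures how well a target can be approximated in $L_q$ by a learner who receives $n$ linear measurements and then selects a hypothesis class of pseudo-dimension $d$. For the Sobolev class $W_p^{r,l}$ with $q\le p$, Ratsaby and Maiorov estimated it up to a logarithmic factor. We determine its exact order, uniformly in $n$ and $d$, for all $1\le p,q\le\infty$ for which $W_p^{r,l}\subset L_q$. For $q\le p$ the order is $(n+d)^{-r/l}$, even if continuous nonlinear measurements are allowed. For $p<q$ new rates appear, and the two resources together can be polynomially more effective than either one alone.

*Key Words:* PAC learning; partial information; pseudo-dimension; information-based complexity; Gelfand widths; Sobolev classes.

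## 1. INTRODUCTION

In the PAC model of Valiant [23], as extended to real-valued functions by Haussler [11], the pseudo-dimension of a hypothesis class controls the number of examples needed to learn it. Whether the class contains a good approximation of the target is a separate question. Ratsaby and Maiorov [18, 19] addressed it by letting a teacher reveal $n$ linear measurements of the target before the learner commits to a class of pseudo-dimension $d$. Their main estimate of the resulting error [19, Theorem 2] is

$$
\frac{c}{(d+n\ln n)^{r/l}}\le I_{n,d,q}(W_p^{r,l})\le \frac{C}{(n+d)^{r/l}},\qquad 1\le q\le p\le\infty. \tag{1}
$$

To our knowledge this is the best estimate in which both $n$ and $d$ vary.

Much more is known about each resource separately. Without measurements, the error has order $d^{-r/l}$ whenever the embedding into $L_q$ is compact (Maiorov and Ratsaby [15]). With a single hypothesis, it is equivalent to the Gelfand width. The orders of these widths rest on the work of Kashin [13], Gluskin [8], and Garnaev and Gluskin [7]; see Vybíral [24]. At a critical smoothness logarithms appear. Sharp results of this kind were obtained by Malykhin [16, 17] for Kolmogorov widths and by Guo [10] for approximation numbers.

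The contribution of this paper is the joint dependence on $n$ and $d$, given in Theorem 1. We claim no novelty for the two one-parameter problems. Three examples illustrate the result.

**Example 1** (The range $q\le p$). The logarithm in (1) can be removed. The lower bound $c(n+d)^{-r/l}$ holds even for continuous nonlinear information.

**Example 2** (Uniform approximation). For $p=2$, $q=\infty$, $r>l/2$ and $n\ge d$, the order is $n^{1/2-r/l}d^{-1/2}$. The two resources alone give $n^{1/2-r/l}$ and $d^{-r/l}$. When these are equal, combining the resources gains a further factor $d^{-1/2}$.

**Example 3** (The limiting embedding). If $r/l=1/p-1/q$ and $q<\infty$, the order is $d^{-r/l}$ regardless of $n$.

Several tools are borrowed. Adaptive piecewise polynomial approximation is due to Birman and Solomjak [2], and its version on dyadic rings to Cohen, DeVore, Petrushev, and Xu [4] and Brudnyi [3]. We also use Hedberg's pointwise interpolation argument [12]. Our lower bounds combine Sauer's lemma [20] with Gromov's waist inequality [9], and with trace estimates in the tradition of [8]. The use of many scales at once in the critical case follows the example of [16, 17].

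## 2. THE FRAMEWORK

Let $\mathscr X=[0,1)^l$, let $r\ge1$ be an integer, and let $1\le p,q\le\infty$. The target class $W=W_p^{r,l}$ is the unit ball of the norm
$$\|f\|_{r,p}=\max_{|\alpha|\le r}\|\partial^\alpha f\|_{L_p(\mathscr X)}.$$
Put
$$s=\frac rl,\qquad \delta=s-\frac1p+\frac1q,\qquad \frac1p+\frac1{p'}=1 .$$
We assume throughout that $W\subset L_q$. By the Sobolev embedding theorem [1], this means that either $\delta>0$, or $\delta=0$ and at least one of $q<\infty$, $p=1$ holds. All constants, including those in $\lesssim$ and $\asymp$, depend only on $r,l,p,q$. We write $|\cdot|$ for Lebesgue measure, cardinality, or the Euclidean norm, according to context.

**Definition 1** (Pseudo-dimension). For a class $\mathscr H$ of measurable real functions on $\mathscr X$, $\operatorname{Pdim}\mathscr H$ is the supremum of the integers $k$ for which there are points $x_i$ and reals $v_i$ such that $(\operatorname{sgn}(h(x_i)+v_i))_{i\le k}$, $h\in\mathscr H$, takes all $2^k$ values. Here $\operatorname{sgn}0=-1$.

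**Definition 2** (Minimal information error [19]). For $A\subset L_q$ let
$$\rho_d(A)=\inf_{\operatorname{Pdim}\mathscr H\le d}\ \sup_{f\in A}\ \inf_{h\in\mathscr H}\|f-h\|_q .$$
Then
$$I_{n,d,q}(W)=\inf_N\ \sup_{y\in N(W)}\rho_d\big(W\cap N^{-1}(y)\big),$$
where $N$ ranges over the linear maps from the span of $W$ to $\mathbb R^n$. If $N$ ranges instead over all maps $W\to\mathbb R^n$ that are continuous in the $L_p$ metric, we write $I^{\rm cont}_{n,d,q}(W)$.

*Remark.* Requiring pseudo-dimension exactly $d$, as in [19], gives the same quantity. Adding one function raises the pseudo-dimension by at most one, so a smaller class can always be enlarged to reach $d$.

Let $\mathscr D_j$ be the partition of $\mathscr X$ into $m_j=2^{jl}$ half-open dyadic cubes, called the cubes of level $j$. Let $\mathscr P$ be the space of polynomials of degree at most $r$, and let $\nu=\dim\mathscr P$.

Number the children of every dyadic cube, from left to right when $l=1$. Order two points by the numbers of the first children that separate them. This is a linear order on $\mathscr X$ in which every dyadic cube is an interval.

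**Definition 3** (Hypothesis classes). $\Sigma_k$ consists of all sums of at most $k$ functions $\pi1_J$, where $\pi\in\mathscr P$ and $J$ is a measurable interval of this order. In particular, $\Sigma_0=\{0\}$ and $\Sigma_k+\Sigma_{k'}\subset\Sigma_{k+k'}$.

## 3. TOOLS FOR THE MINIMAL INFORMATION ERROR

As usual in information-based complexity [22], it suffices to study the kernel of a linear operator $N$. If $f_y\in W$ and $Nf_y=y$, then $W\cap N^{-1}(y)\subset f_y+2(W\cap\ker N)$. Translation by a fixed function and dilation preserve the pseudo-dimension. Hence

$$
\rho_d(W\cap\ker N)\le\sup_y\rho_d\big(W\cap N^{-1}(y)\big)\le2\rho_d(W\cap\ker N). \tag{2}
$$

The first two lemmas serve the upper bounds, and the third serves the lower bounds.

**Lemma 1.** $\operatorname{Pdim}\Sigma_k\le3(\nu+1)k$.

*Proof.* The case $k=0$ is clear. For $k\ge1$, take $(2k+1)(\nu+1)$ points with thresholds and split them into $2k+1$ consecutive groups of size $\nu+1$. A vector space of dimension $\nu$ has pseudo-dimension $\nu$ [11], so each group has a sign pattern that no element of $\mathscr P$ produces.

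The indicator of an interval is nonconstant on at most two groups. Thus every $h\in\Sigma_k$ agrees with a polynomial on some group, and cannot produce the concatenation of these patterns. ∎

**Lemma 2.** *Let the nodes of a finite rooted forest carry nonnegative weights of total at most $w$, and let $D\ge1$ be an integer. One can delete a set $S$ of at most $D-1$ nodes so that every remaining component has weight at most $w/D$. No leaf of weight at most $w/D$ is deleted.*

*Proof.* Proceed from the leaves to the roots. Delete a node if it and the descendants still connected to it weigh more than $w/D$. Distinct deletions are charged to disjoint sets of weight greater than $w/D$, so $|S|<D$. ∎

**Lemma 3.** *Let $k\ge64d$ and $a>0$, and let $\Omega_1,\dots,\Omega_k$ be disjoint sets of measure $\mu>0$. Suppose that for at least half of all $\epsilon\in\{-1,1\}^k$ there is $f_\epsilon\in A$ with*
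$$\sum_i|\{x\in\Omega_i:\epsilon_if_\epsilon(x)<a\}|\le k\mu/16 .$$
*Then $\rho_d(A)\ge a(k\mu/16)^{1/q}$.*

*Proof.* Otherwise some $\mathscr H$ with $\operatorname{Pdim}\mathscr H\le d$ contains, for each such $\epsilon$, a function $h_\epsilon$ with $|\{|f_\epsilon-h_\epsilon|\ge a\}|\le k\mu/16$.

Draw $X_i$ uniformly from $\Omega_i$. The expected number of indices with $\operatorname{sgn}h_\epsilon(X_i)\ne\epsilon_i$ is at most $k/8$. This number is therefore at most $k/4$ with probability at least $1/2$. Hence, for some choice of the points, at least $2^k/4$ sign vectors lie within Hamming distance $k/4$ of a sign pattern of $\mathscr H$.

By Sauer's lemma there are at most $(ek/d)^d$ patterns. By Hoeffding's inequality each Hamming ball of radius $k/4$ has at most $2^ke^{-k/8}$ elements. Thus $1/4\le(ek/d)^de^{-k/8}$, which is false for $k\ge64d$. ∎

## 4. THE SOBOLEV TARGET CLASS

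For $p<\min(q,2)$ define
$$\theta=\min\Big\{1,\frac{1/p-1/q}{1/p-1/2}\Big\},\qquad \beta=\Big(\frac12-\frac1q\Big)_+,\qquad s_*=\frac\theta2+\beta .$$
Then
$$\delta=s-s_*+\theta/p'. \tag{3}$$
In particular, $p=1$ and $\delta>0$ imply $s>s_*$.

**Theorem 1** (Exact order of the minimal information error). *Let $W_p^{r,l}\subset L_q$. For all integers $n\ge0$ and $d\ge1$,*
$$I_{n,d,q}(W_p^{r,l})\asymp d^{-r/l}\,\Phi\Big(2+\frac nd\Big),$$
*where $\Phi$ is given as follows.*

(a) *If $q\le p$, then $\Phi(t)=t^{-s}$.*

(b) *If $2\le p<q$, or if $\delta=0$, then $\Phi(t)=t^{-\delta}$.*

(c) *If $p<\min(q,2)$ and $\delta>0$, then*
$$
\Phi(t)=\begin{cases}
t^{-s+\beta},& s>s_*,\\
t^{-\delta p'/2},& s<s_*,\\
(t^{-1}\ln t)^{\theta/2},& s=s_*,\ q<\infty,\\
t^{-1/2}\ln t,& s=s_*,\ q=\infty .
\end{cases}
$$

### Proof of the upper bound

Case (a) follows from the case $q=p$, so assume $p\le q$. Let $V_j$ be the space of functions that belong to $\mathscr P$ on each cube of $\mathscr D_j$. Let $\Pi_j$ be the $L_2$-orthogonal projection onto $V_j$, extended to $L_1$. It acts cube by cube and is uniformly bounded in every $L_a$, $1\le a\le\infty$. The Sobolev–Poincaré inequality and scaling give

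$$
\|f-\Pi_jf\|_{L_q(Q)}\lesssim|Q|^\delta\|\nabla^rf\|_{L_p(Q)},\qquad Q\in\mathscr D_j. \tag{4}
$$

The same holds with the pair $(p,q)$ replaced by $(p,p)$ or $(1,1)$ and $\delta$ replaced by $s$.

**Lemma 4.** *For $f\in W$, $j\ge0$ and $D\ge1$ there is $h\in\Sigma_{C(D-1)}$ with*
$$\|f-\Pi_jf-h\|_q\lesssim m_j^{-\delta}D^{1/q-1/p}=D^{-s}(m_j/D)^{-\delta}.$$

*Proof.* For $p=q$ take $h=0$ and use (4). Let $p<q$, and put $\omega(A)=c\int_A|\nabla^rf|^p$, with $c$ such that $\omega(\mathscr X)\le1$ for all $f\in W$.

A *ring* is a set $R=Q\setminus Q'$, where $Q$ is a dyadic cube and $Q'$ is empty or a proper dyadic subcube. It is a union of at most two intervals. We claim that some $h_R$, polynomial on each of these intervals, satisfies
$$\|f-h_R\|_{L_q(R)}\lesssim|Q|^\delta\omega(R)^{1/p}. \tag{5}$$
For $l=1$, or for $Q'=\emptyset$, this is the Sobolev–Poincaré inequality.

Otherwise let $U$ be the interior of $(3Q'\cap Q)\setminus Q'$, where $3Q'$ is the concentric triple of $Q'$. Up to translation and dilation, $U$ is one of finitely many connected Lipschitz domains. On $U$, subtract from $f$ the polynomial of degree less than $r$ given by Poincaré's inequality. Extend the difference by Stein's bounded extension operator [21, Chap. VI], and add the polynomial back. Replacing $f$ on $Q'$ by this extension gives a Sobolev function $\tilde f$ on $Q$ with $\tilde f=f$ on $R$ and $\|\nabla^r\tilde f\|_{L_p(Q)}\lesssim\omega(R)^{1/p}$. Now (4), applied to $\tilde f$, proves (5).

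Choose $j'>j$ so that $\omega(Q)\le1/D$ for all $Q\in\mathscr D_{j'}$. In the forest of cubes of levels $j,\dots,j'$, give each leaf $Q$ the weight $\omega(Q)$ and all other nodes weight zero. Take $S$ from Lemma 2 with $w=1$. Let $S_1$ be its closure under taking smallest common ancestors within a tree, so that $|S_1|\le2|S|$. Let $S_2$ consist of the children of members of $S_1$ and the roots of the trees that meet $S$.

For $Q\in S_2$, let $Q'$ be the greatest member of $S_1$ contained in $Q$, or $\emptyset$ if there is none. A point belongs to $Q\setminus Q'$ exactly when $Q$ is the smallest member of $S_2$ containing it. The nonempty sets $Q\setminus Q'$ therefore partition the roots in $S_2$ into at most $C(D-1)$ rings.

The leaves in such a ring are joined to $Q$ by paths avoiding $S$, so the ring has $\omega$-measure at most $1/D$. The same bound holds for each remaining root. Set $h=h_R-\Pi_jf$ on each ring and $h=0$ on the remaining roots. By (4) and (5), the error is at most a constant times
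$$m_j^{-\delta}\Big(\sum_R\omega(R)^{q/p}\Big)^{1/q}\le m_j^{-\delta}D^{1/q-1/p},$$
where $R$ runs over all pieces. For $q=\infty$ take the maximum over the pieces. ∎

For every integer $D\ge1$ we shall construct at most $n$ linear functionals such that each $f\in W$ annihilated by them satisfies

$$
\inf_{h\in\Sigma_{C_1(D-1)}}\|f-h\|_q\lesssim D^{-s}\Phi(2+n/D). \tag{6}
$$

The upper bound then follows from (2) and Lemma 1, with $D=1+\lfloor d/(3(\nu+1)C_1)\rfloor\asymp d$.

If $n<2\nu D$, no functionals are needed. For $D=1$ take $h=0$. For $D\ge2$ choose $j$ with $m_j\le D-1<m_{j+1}$, note that $\Pi_jf\in\Sigma_{D-1}$, and apply Lemma 4.

Now let $\tau=n/D\ge2\nu$. Let $j_0$ be the largest integer with $\nu m_{j_0}\le n/2$, and use $\nu m_{j_0}$ functionals to impose $\Pi_{j_0}f=0$. Lemma 4 gives an error $\lesssim D^{-s}\tau^{-\delta}$. This settles (a) and (b).

In case (c) choose a second level $j_1>j_0$. If $s\le s_*$, take $m_{j_1}\asymp D\tau^{p'/2}$. If $s>s_*$, take $j_1$ so large that $(m_{j_1}/D)^{-\delta}\le\Phi(\tau)$. In both cases Lemma 4 approximates $f-\Pi_{j_1}f$ to the accuracy required in (6). It remains to approximate
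$$u=\sum_{j_0<j\le j_1}f_j,\qquad f_j=\Pi_jf-\Pi_{j-1}f .$$

Put $b_j=m_j^s\|f_j\|_p$. Then
$$b_j\lesssim1,\qquad\text{and}\qquad\sum_jb_j^2\lesssim1\quad\text{if }1<p\le2. \tag{7}$$
The first bound follows from (4). The second combines two classical facts about the modulus of smoothness $\omega_{r+1}$. The embedding $W_p^r\subset B^r_{p,2}$ for $1<p\le2$ [21, Chap. V] gives $\sum_j(2^{jr}\omega_{r+1}(f,2^{-j})_p)^2\lesssim1$. Whitney's inequality gives $\|f-\Pi_jf\|_p\lesssim\omega_{r+1}(f,2^{-j})_p$; see [6].

We use the following theorem [7, 8, 13]. For $1<p<2$ and $k\ge0$, the space $\mathbb R^m$ has a subspace of codimension at most $k$ on which
$$\|x\|_{\ell_2}\lesssim m^{1/p'}(k+1)^{-1/2}\|x\|_{\ell_p}.$$
For $p=1$ this holds with the additional factor $\ln^{1/2}(e+m/(k+1))$. To apply it to $V_j$, transplant a fixed basis of $\mathscr P$ to each cube. A function $g\in V_j$ with coefficient vector $x$ then satisfies $\|g\|_a\asymp m_j^{-1/a}\|x\|_{\ell_a}$.

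Let $m_*=m_{j_0}$ if $s>s_*$, and $m_*=m_{j_1}$ otherwise. For $j_0<j\le j_1$ set
$$\kappa_j=(m_j/m_*)^{(s_*-s)/4}\le1,\qquad\Lambda=\sum_j\kappa_j^2,\qquad n_j=\lfloor n\kappa_j^2/(2\Lambda)\rfloor .$$
Thus $\Lambda\asymp1$ if $s\ne s_*$, and $\Lambda\lesssim\ln\tau$ if $s=s_*$. Use $n_j$ functionals to place $f_j$ in the subspace just described. This takes at most $n/2$ further functionals and yields

$$
\|f_j\|_2\lesssim(\Lambda m_j/n)^{1/2}\kappa_j^{-2}\|f_j\|_p . \tag{8}
$$

One factor $\kappa_j^{-1}$ absorbs the logarithm when $p=1$. Indeed, in that case $s>s_*$, and the additional factor is $\lesssim(j-j_0)^{1/2}$.

Put $B=(\Lambda/n)^{\theta/2}m_*^{s_*-s}$, so that
$$D^{-\beta}B=D^{-s}(\Lambda/\tau)^{\theta/2}(m_*/D)^{s_*-s}.$$
By (3), estimate (6) follows once we find $h\in\Sigma_{D-1}$ with

$$
\|u-h\|_q\lesssim\begin{cases}D^{-\beta}B,&q<\infty,\\ \Lambda^{1/2}D^{-1/2}B,&q=\infty.\end{cases} \tag{9}
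$$

*The case $q<2$.* Take $h=0$. Here $1/q=(1-\theta)/p+\theta/2$. By Hölder's inequality and (8), $\|f_j\|_q\lesssim B\kappa_j^2$. Summation proves (9) when $s\ne s_*$.

Suppose $s=s_*=\theta/2<1/2$, so that $p>1$. Let $G_1$ be the dyadic maximal function of $|\nabla^rf|$, and let $G_2=\max_jm_j^{s-1/2}|f_j|$. Then $\|G_1\|_p\lesssim1$, while (7) and (8) give $\|G_2\|_2^2\lesssim\Lambda/n$. Since $f_j=\Pi_j(f-\Pi_{j-1}f)$, the $L_1$ version of (4) gives $|f_j|\lesssim m_j^{-s}G_1$. Summing two geometric series, we obtain
$$|u|\lesssim\sum_j\min\{m_j^{-s}G_1,\ m_j^{1/2-s}G_2\}\lesssim G_1^{1-\theta}G_2^\theta .$$
Hölder's inequality now gives $\|u\|_q\lesssim B$.

*The case $q\ge2$.* For $Q\in\mathscr D_j$ with $j_0<j\le j_1$, put
$$a_Q=\sup_Q|f_j|,\qquad w_Q=\kappa_j^{-2}m_j^{-2/q}a_Q^2 .$$
By (7) and (8),
$$\sum_Qw_Q\asymp\sum_j\kappa_j^{-2}m_j^{1-2/q}\|f_j\|_2^2\lesssim B^2\sum_j\kappa_j^2b_j^2\lesssim B^2 .$$
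For $q=2$ the orthogonality of the $f_j$ proves (9) with $h=0$.

For $q>2$ apply Lemma 2 to these weights. Each remaining component $\mathscr C$ has weight $w(\mathscr C)\lesssim B^2/D$. Let $i(x)$ be the level of the smallest cube of $S$ containing $x$, with $i(x)=j_0$ if there is none. Define
$$h(x)=\sum_{j_0<j\le i(x)}f_j(x).$$
Grouping the levels between successive cubes of $S$ writes $h$ as $\sum_{Q\in S}\pi_Q1_Q$ with $\pi_Q\in\mathscr P$. So $h\in\Sigma_{D-1}$. The cubes of level greater than $i(x)$ that contain $x$ lie in a single component. Hence
$$|u-h|\le\max_{\mathscr C}g_{\mathscr C},\qquad g_{\mathscr C}=\sum_{Q\in\mathscr C}a_Q1_Q .$$

For $q=\infty$, the Cauchy–Schwarz inequality gives $g_{\mathscr C}\le(\Lambda w(\mathscr C))^{1/2}$, which proves (9).

For $2<q<\infty$, let $g_j$ be the part of $g_{\mathscr C}$ of level $j$. Put $A=w(\mathscr C)^{1/2}$ and $G=\max_jm_j^\beta g_j$. Then $g_j\le m_j^{1/q}A$ and $\|G\|_2\le A$, so
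$$g_{\mathscr C}\le\sum_j\min\{m_j^{1/q}A,\ m_j^{-\beta}G\}\lesssim A^{1-2/q}G^{2/q}.$$
Consequently
$$\|u-h\|_q^q\lesssim\sum_{\mathscr C}w(\mathscr C)^{q/2}\lesssim B^qD^{1-q/2}.$$
This proves (9), and with it the upper bound.

### Proof of the lower bound

On $\mathscr X$ let $\chi(x)=1$ for $x_1<1/2$ and $\chi(x)=-1$ otherwise. Fix $\phi\in C_c^\infty((0,1)^l)$ with $0\le\phi\le1$ that vanishes near $\{x_1=1/2\}$ and equals $1$ on a set of measure at least $255/256$. Then $\psi=\chi\phi$ is smooth.

A subscript $Q$ denotes the copy of a function moved to the cube $Q$ by translation and dilation, and extended by zero. The set $\Omega_Q=\{\psi_Q=1\}$ occupies a fixed positive fraction of $Q$.

**Lemma 5.** *If $N:W\to\mathbb R^n$ is linear or continuous, then $\rho_d(W\cap N^{-1}(y))\gtrsim(n+d)^{-s}$ for some $y$.*

*Proof.* We may assume $n\ge1$. Gromov's theorem ([9]; see [14, Theorem 1.1]) states that every continuous map $\mathbb R^m\to\mathbb R^n$, $n\le m$, has a fiber $Z$ such that
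$$\Pr\{\operatorname{dist}(g,Z)\le t\}\ge\Pr\{|g'|\le t\}\qquad\text{for all }t>0 .$$
Here $g$ and $g'$ are standard Gaussian vectors in $\mathbb R^m$ and $\mathbb R^n$.

Put $a_0=1/256$, and choose $m=m_j\asymp n+d$ with $m\ge64d$ and $m\ge128n/a_0^2$. For $z\in\mathbb R^{\mathscr D_j}$ let $\bar z_Q$ be the point of $[-1,1]$ nearest to $z_Q$. For a small constant $c$,
$$F_z=cm^{-s}\sum_Q\bar z_Q\psi_Q\in W .$$
Apply Gromov's theorem to $z\mapsto N(F_z)$.

With probability at least $3/4$ there is $z\in Z$ with $|z-g|^2\le4n$. Such a $z$ differs from $g$ by more than $a_0$ in at most $m/32$ coordinates. Also $\Pr\{|g_Q|<2a_0\}\le1/128$. So, with probability at least $3/4$, at most $m/32$ coordinates have $|g_Q|<2a_0$.

When both events occur, $\operatorname{sgn}(g_Q)\bar z_Q\ge a_0$ for all but at most $m/16$ cubes. Since $\operatorname{sgn}g$ is uniformly distributed, this covers at least half of all sign vectors. Lemma 3, with $k=m$, the sets $\Omega_Q$ and $a=ca_0m^{-s}$, completes the proof. ∎

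Lemma 5 settles (a), and also (c) for $q\le2$, $s>s_*$. It settles all cases when $n/d$ is bounded. From now on $\tau=n/d$ exceeds a sufficiently large constant.

Fix a linear $N$ and write $\rho=\rho_d(W\cap\ker N)$. We shall take random signed sums of bumps and add a small correction that moves them into $\ker N$.

Choose levels $j_0\le j_1$ anew. Let $L=j_1-j_0+1$ and $\mathscr D=\mathscr D_{j_0}\cup\dots\cup\mathscr D_{j_1}$, and define
$$Ta=\sum_{Q\in\mathscr D}a_Q|Q|^{s-1/2}\psi_Q,\qquad a\in\mathbb R^{\mathscr D}.$$
Uniformly in $j_0$ and $j_1$,

$$
\|Ta\|_{r,2}\lesssim|a|,\qquad\|Ta\|_2\lesssim m_{j_0}^{-s}|a|, \tag{10}
$$

$$
\sum_{R\in\mathscr D_{j_0}}\sup_R|Ta|^2\lesssim m_{j_0}^{1-2s}|a|^2\qquad\text{if }s>1/2. \tag{11}
$$

To see this, let $a^{(j)}$ be the part of $a$ of level $j$. Then $\|\partial^\alpha Ta^{(j)}\|_2\lesssim2^{j(|\alpha|-r)}|a^{(j)}|$ for $|\alpha|\le r+1$. Summation over $j$ proves (10), except for the derivatives of order $r$.

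For $|\alpha|=r$, the function $v_j=\partial^\alpha Ta^{(j)}$ has mean zero on every cube of $\mathscr D_j$. For $i\le j$, Poincaré's inequality gives
$$|\langle v_i,v_j\rangle|\lesssim2^{-j}\|\nabla v_i\|_2\|v_j\|_2\lesssim2^{i-j}|a^{(i)}||a^{(j)}| .$$
Hence $\|\sum_jv_j\|_2\lesssim|a|$. Finally, (11) follows from
$$\sup_R|Ta|\le\sum_{j\ge j_0}m_j^{1/2-s}\Big(\sum_{Q\subset R}a_Q^2\Big)^{1/2}.$$

Let $P$ be the orthogonal projection of $\mathbb R^{\mathscr D}$ onto $(\ker NT)^\perp$, and let $e_Q$ be the coordinate vectors. Then, for every $x\in\mathbb R^{\mathscr D}$,

$$
T(x-Px)\in\ker N,\qquad\sum_Q|Pe_Q|^2=\operatorname{tr}P\le n. \tag{12}
$$

**Lemma 6.** *Let $m_{j_0}\ge C_0n$, where $C_0\ge64$ is a sufficiently large constant. There is a level $j\in[j_0,j_1]$ with the following property. Put $m=m_j$, let $64d\le k\le m$, and assume one of the conditions*

(i) $L=1$; (ii) $s\le1/2$; (iii) $s\le1$ *and* $k\le m_{j_0}$.

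*Then, for $p<2$,*

$$
\rho\gtrsim\frac{k^{-s}(k/m)^\delta}{1+\Delta(k)},\qquad\Delta(k)=\Big(\frac n{kL}\Big)^{1/2}\Big(\frac km\Big)^{1/p'}. \tag{13}
$$

*For $2\le p<\infty$ and $L=1$, the same bound holds with denominator $1$.*

*Proof.* By (12), some level $j$ has $\sum_{Q\in\mathscr D_j}|Pe_Q|^2\le n/L$. Choose a random $k$-element set $\sigma\subset\mathscr D_j$ that contains each cube with probability $k/m$. If $k\le m_{j_0}$, do this by choosing $k$ distinct cubes of $\mathscr D_{j_0}$ and one subcube of each. Fix an outcome with
$$\sum_{Q\in\sigma}|Pe_Q|^2\le\frac{kn}{Lm}.$$

Let $x=\sum_{Q\in\sigma}\epsilon_Qe_Q$. By Markov's inequality, at least three quarters of the sign vectors satisfy $|Px|^2\le4kn/(Lm)$. For these, put
$$z=m^{s-1/2}TPx,\qquad F_\epsilon=\sum_{Q\in\sigma}\epsilon_Q\psi_Q-z\in\ker N .$$

We first bound the mean of $z^2$ over $\Omega=\bigcup_{Q\in\sigma}\Omega_Q$. Since $|\Omega|\asymp k/m$, (10) bounds it by
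$$C\,\frac n{Lm}\Big(\frac m{m_{j_0}}\Big)^{2s}.$$
If $s>1/2$ and $k\le m_{j_0}$, then (11) gives the same bound with exponent $2s-1$. Under each of (i)–(iii) the mean is therefore $\lesssim n/m_{j_0}\le1/C_0$. For large $C_0$ we get $|z|\le1/2$ on all but a fraction $1/16$ of $\Omega$. Outside this exceptional set, $\epsilon_QF_\epsilon\ge1/2$ on $\Omega_Q$.

Next we bound the Sobolev norm. If $p<2$, then $\|z\|_{r,p}\le\|z\|_{r,2}$, and (10) gives
$$\|F_\epsilon\|_{r,p}\lesssim m^s(k/m)^{1/p}+m^{s-1}(kn/L)^{1/2}=m^s(k/m)^{1/p}(1+\Delta(k)).$$

If $2\le p<\infty$ and $L=1$, note that the rows and columns of $P$ have Euclidean norm at most one. Khintchine's inequality gives
$$\mathrm E\|Px\|_{\ell_p}^p\lesssim\sum_R\Big(\sum_{Q\in\sigma}P_{RQ}^2\Big)^{p/2}\le\sum_{Q\in\sigma}\sum_RP_{RQ}^2\le k .$$
Here $z=\sum_Q(Px)_Q\psi_Q$. After discarding at most another quarter of the sign vectors, we have $\|F_\epsilon\|_{r,p}\lesssim m^s(k/m)^{1/p}$.

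In either case let $M$ be the bound obtained for the norms. Lemma 3, applied to the functions $F_\epsilon/M$, gives $\rho\gtrsim M^{-1}(k/m)^{1/q}$. This is the assertion. ∎

Put $k_0=64d$. Four applications of Lemma 6 with $k=k_0$ give the following.

1. If $2\le p<q$, take $L=1$ and $m\asymp n$. Then $\rho\gtrsim d^{-s}\tau^{-\delta}$.
2. If $p<2<q$, take $L=1$ and $m\asymp n$. Then $\Delta(k_0)\asymp\tau^{1/p-1/2}$, so $\rho\gtrsim d^{-s}\tau^{-s+\beta}$.
3. If $1<p<2$, take $L=1$ and $m\asymp d\tau^{p'/2}$. Then $\Delta(k_0)\asymp1$, so $\rho\gtrsim d^{-s}\tau^{-\delta p'/2}$. This includes $\delta=0$.
4. If $p=1$ and $\delta=0$, then $s\le1$. Take $m_{j_0}\asymp n$ and $L=n$. Then $\Delta(k_0)\le1$, so $\rho\gtrsim d^{-s}$.

Only case (c) with $s=s_*$ remains. Here $1<p<2$, $s\le1$ and $\delta=\theta/p'$. Fix $\gamma=(1+p'/2)/2$, so that $1<\gamma<p'/2$. Choose
$$C_0n\le m_{j_0}\lesssim n,\qquad m_{j_1}\asymp d\tau^\gamma .$$
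Then $L\asymp\ln\tau$. For every $m\le m_{j_1}$ we have $\Delta(k_0)\gtrsim L^{-1/2}\tau^{1/2-\gamma/p'}$. Since $\tau$ is large,

$$
\Delta(k_0)\ge1\qquad\text{for all }m\le m_{j_1}. \tag{14}
$$

*The case $2\le q<\infty$.* Here $\delta=1/p'$. By (13) and (14),
$$\rho\gtrsim k_0^{-s}(k_0L/n)^{1/2}\asymp d^{-s}(\tau^{-1}\ln\tau)^{1/2}.$$

*The case $q<2$.* Here $s=\theta/2<1/2$, so every $k\in[k_0,m]$ is allowed in Lemma 6. The function $\Delta(k)$ is a constant times a negative power of $k$, and $\Delta(m)\le1$. By (14), some integer $k\in[k_0,m]$ has $\Delta(k)\asymp1$. For this $k$ we have $(k/m)^\delta\asymp(kL/n)^s$, and (13) gives
$$\rho\gtrsim(L/n)^s\asymp d^{-s}(\tau^{-1}\ln\tau)^{\theta/2}.$$

*The case $q=\infty$.* Here $s=1$, and we place bumps of all $L$ levels over each of $k=k_0$ points. For $\xi\in\mathscr X$ put
$$v_\xi=\big(|Q|^{-1/2}\chi_Q(\xi)\big)_{Q\in\mathscr D}.$$
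The function $Tv_\xi=\sum_Q\chi_Q(\xi)\psi_Q$ is supported in the cube of $\mathscr D_{j_0}$ containing $\xi$. Its value at $\xi$ is $K(\xi)=\sum_Q\phi_Q(\xi)\in[0,L]$.

Let $\xi$ be uniform on $\mathscr X$. The Haar functions $|Q|^{-1/2}\chi_Q$ are orthonormal, so $\mathrm E|Pv_\xi|^2=\operatorname{tr}P\le n$. Moreover $\mathrm E(L-K(\xi))\le L/256$, so $\Pr\{K(\xi)<L/2\}\le1/128$.

Choose $k$ distinct cubes of $\mathscr D_{j_0}$ at random and a uniform point $\xi_i$ in each. By Markov's inequality, some outcome satisfies both
$$\sum_i|Pv_{\xi_i}|^2\le2kn,\qquad|\{i:K(\xi_i)<L/2\}|\le k/32 .$$
Fix such an outcome. Put $x=\sum_i\epsilon_iv_{\xi_i}$ and $F_\epsilon=T(x-Px)\in\ker N$.

For at least half of the sign vectors, $|Px|^2\le4kn$. For these, (11) gives $\sum_i|TPx(\xi_i)|^2\lesssim k/C_0$. With $C_0$ large, at most $k/32$ indices have $|TPx(\xi_i)|>1/8$. Hence $\epsilon_iF_\epsilon(\xi_i)>L/4$ for all but at most $k/16$ indices. The functions $F_\epsilon$ are continuous and finite in number. So these inequalities persist on small disjoint sets $\Omega_i\ni\xi_i$ of equal positive measure, independent of $\epsilon$.

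By (10), and by (14) with $m=m_{j_1}$,
$$\|F_\epsilon\|_{r,p}\lesssim\sum_{j=j_0}^{j_1}m_j(k/m_j)^{1/p}+\sqrt{kn}\lesssim k(m_{j_1}/k)^{1/p'}+\sqrt{kn}\lesssim\sqrt{kn}.$$
Lemma 3 now gives
$$\rho\gtrsim L/\sqrt{kn}\asymp d^{-1}\tau^{-1/2}\ln\tau .$$
In view of (2), Theorem 1 is proved. ∎

*Remark.* The theorem also holds when each linear functional may depend on the previous answers. The targets for which all answers vanish form the set $W\cap\ker N$ for one fixed linear $N$. By (2), the lower bounds apply to this set.

### The value of partial information

Lemma 5 is sharp for nonlinear information under every compact embedding.

**Theorem 2** (Continuous information). *If $\delta>0$, then for all $n\ge0$ and $d\ge1$,*
$$I^{\rm cont}_{n,d,q}(W_p^{r,l})\asymp(n+d)^{-r/l}.$$

*Proof.* The lower bound is Lemma 5. Theorem 1 with $n=0$ gives the upper bound $Cd^{-s}$. It remains to obtain $Cn^{-s}$ for $n\ge2\nu$ and $p\le q$. This is essentially the nonlinear width estimate of DeVore, Kyriazis, Leviatan, and Tikhomirov [5]; we include a short argument.

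Let $j_0$ be the largest integer with $\nu m_{j_0}\le n/2$, and record $\Pi_{j_0}f$. For $j>j_0$ put $k_j=\lfloor cn(m_j/m_{j_0})^{-\delta/2}\rfloor$, with $c$ so small that $\sum_j2k_j\le n/2$.

Let $x$ be the coefficient vector of $f_j$, and let $\lambda$ be its $(k_j+1)$-th largest modulus. Set $\tilde x_i=\operatorname{sgn}(x_i)(|x_i|-\lambda)_+$. The vector $\tilde x$ depends continuously on $f$, has at most $k_j$ nonzero entries, and satisfies
$$\|x-\tilde x\|_{\ell_q}\le(k_j+1)^{1/q-1/p}\|x\|_{\ell_p}.$$
Record its image under a Vandermonde matrix with $2k_j$ rows and distinct nodes. This image determines $\tilde x$. Two targets with the same record are therefore at $L_q$ distance at most
$$C\sum_{j>j_0}m_j^{-\delta}(k_j+1)^{1/q-1/p}\lesssim n^{-s},$$
so one hypothesis for each record suffices. ∎

For $\delta>0$, the two theorems show that linear information has optimal order among all continuous information exactly when $q\le p$, or when $p<q\le2$ and $s>s_*$. In particular, the projection operator of [19] has optimal order in this larger family.

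Theorem 1 also tells how much information a learner needs. Let $\varepsilon\le cd^{-s}$ with $c$ small. If $q\le p$, the least $n$ with $I_{n,d,q}(W)\le\varepsilon$ has order $\varepsilon^{-1/s}$, independently of $d$. If $2\le p<q$ and $\delta>0$, it has order
$$\varepsilon^{-1/\delta}\,d^{-(1/p-1/q)/\delta},$$
so a richer hypothesis class reduces the required information by a power of $d$. If $\delta=0$, no finite $n$ suffices.

Finally, let $c_n(W,L_q)=\inf_N\sup_{f\in W\cap\ker N}\|f\|_q$ be the Gelfand width. Estimate (6) with $D=1$ gives $c_n\lesssim\Phi(2+n)$, while (2) gives $2c_n\ge I_{n,1,q}$. All cases of Theorem 1 are thus expressed by one formula:

$$
I_{n,d,q}(W_p^{r,l})\asymp d^{-r/l}\,c_{\lfloor n/d\rfloor}(W_p^{r,l},L_q). \tag{15}
$$

## 5. CONCLUSION

We determined the order of the minimal information error of $W_p^{r,l}$ in every space $L_q$ that contains it. This closes the logarithmic gap in (1) and covers the whole range $p<q$, including critical smoothness and the limiting embedding. By (15), a hypothesis class of pseudo-dimension $d$ contributes the factor $d^{-r/l}$, and the further benefit of linear information depends only on the ratio $n/d$. For continuous nonlinear information the order is $(n+d)^{-r/l}$ under every compact embedding.
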